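\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\lf}{\mathfrak{l}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\ad}{ad}

\title{Order-Gaps and Switched Stability:\\
An Answer to Liberzon's Nilpotency Question}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching among stable linear systems preserves stability when the matrices
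generate a nilpotent or solvable Lie algebra. In 2004 Liberzon asked whether
such criteria hold globally for nonlinear systems. The known results for
nilpotent algebras stop at step three. We settle the nilpotent case by tracking
Lie brackets, which measure the discrepancy created when two operations are exchanged.

The answer as posed is no. We give two explicit, globally asymptotically stable
planar vector fields that generate a nilpotent algebra of step three and diverge
under periodic switching. Two further examples diverge although every convex
combination of their modes is globally asymptotically stable. The answer becomes
yes, at every step, as soon as one mode has a Hurwitz Jacobian. If all modes have
Hurwitz Jacobians, it is yes for every finite-dimensional Lie algebra with compact
Levi factor, including every finite-dimensional solvable one. This is a global
nonlinear form of the Agrachev--Liberzon theorem.
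\end{abstract}

\noindent\textbf{Keywords.}
switched systems; order-gap; nilpotent and solvable Lie algebras; global
asymptotic stability; normal forms.

\section*{Notation}

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference}\\
\midrule
$f_1,\dots,f_m$ & Modes of the switched system & \S\ref{sec:words}\\
$e^{tX}$ & Flow of the vector field $X$ & \S\ref{sec:words}\\
$g$, $|g|$ & A word in the flows, and its duration & Def.~\ref{def:word}\\
$\g$ & Lie algebra generated by the modes & \S\ref{sec:gap}\\
$\ad X$ & Order-gap operator $Y\mapsto[X,Y]$ & \S\ref{sec:gap}\\
$\rad$, $\n$ & Radical of $\g$, and the ideal $[\g,\rad]$ & \S\ref{sec:setting}\\
$\lf$ & Span of the locally finite elements of $\g$ & \S\ref{sec:contract}\\
$\Gamma$ & Gramian of a lifted mode & Lemma~\ref{lem:gramian}\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

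A controller that changes between feedback laws, a network whose links come and
go, and an optimiser that alternates update rules face the same risk. Each rule
may converge when used alone, while some schedule of them diverges. If the rules
commute, this cannot happen. The question is how much non-commutativity can be
tolerated.

For linear systems the answer is known. Hurwitz matrices that generate a solvable
Lie algebra are stable under arbitrary switching \cite{LHM}, and a compact Levi
factor may also be allowed \cite{AL}. Linearisation turns this into a local
statement about nonlinear systems. Liberzon \cite{Lib} posed the global problem,
whose basic case is the following.

\begin{quote}
\emph{If globally asymptotically stable vector fields generate a nilpotent Lie
algebra, is the switched system globally uniformly asymptotically stable?}
\end{quote}

The answer is yes for commuting fields \cite{MA} and for pairs of step two
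\cite{ML}. For pairs of step three, the reachability theorem of \cite{SM} reduces
the question to the stability of convex combinations of the modes.

A related viewpoint is Guha's order-gap framework for adaptive learning
\cite{Guha}. It singles out a contracting \emph{consolidation} operator and studies
every other operation through its failure to commute with that one. Here one
mode plays a similar role. Our contributions are:

\begin{itemize}
\item \textbf{A global Lie-algebraic criterion (Theorem~\ref{thm:main}).}
Suppose the modes have Hurwitz Jacobians and generate a finite-dimensional algebra
with compact Levi factor. If one mode is globally stable, so is the switched
system, uniformly in the switching.

\item \textbf{Nilpotency of every step (Corollary~\ref{cor:nil}).}
The answer to the question is yes whenever at least one mode has a Hurwitz Jacobian.

\item \textbf{A negative answer in general (Theorem~\ref{thm:counter}).}
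Without that hypothesis the answer is no, already for two planar modes of step
three. Neither the step nor the dimension can be lowered. Requiring all convex
combinations to be stable does not restore the criterion.
\end{itemize}

Sections~\ref{sec:framework} and~\ref{sec:principle} set up the framework and the
reordering principle. Section~\ref{sec:theory} proves the positive results, and
Section~\ref{sec:counter} constructs the counterexamples.
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and what
remains open.

\section{The Switching Framework}\label{sec:framework}

\subsection{Modes and Words}\label{sec:words}

The \emph{modes} $f_1,\dots,f_m$ are $C^\infty$ vector fields on $\R^n$ that vanish
at $0$ and whose solutions exist for all $t\ge0$. We do not assume that solutions
exist for all negative times. GAS means globally asymptotically stable at $0$.
A linear operator is \emph{Hurwitz} if all its eigenvalues have negative real part.

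\begin{definition}[Words and uniform stability]\label{def:word}
A \emph{word} is a composition $g=e^{t_kf_{i_k}}\circ\dots\circ e^{t_1f_{i_1}}$ with
all $t_j\ge0$. Its \emph{duration} is $|g|=\sum_jt_j$. The switched system is
\emph{globally uniformly asymptotically stable} (GUAS) if there is a function
$\beta$ of class $\mathcal{KL}$ with $|g(x)|\le\beta(|x|,|g|)$ for all words $g$ and
all $x$.
\end{definition}

\subsection{The Order-Gap}\label{sec:gap}

Vector fields act on functions as derivations, and $[X,Y]=XY-YX$. The order-gap of
\cite{Guha}, applied to two flows, is
\[
 \bigl|e^{tX}(e^{sY}x)-e^{sY}(e^{tX}x)\bigr|=ts\,|[X,Y](x)|+o(ts)
 \qquad(s,t\downarrow0).
\]
We therefore call $\ad X=[X,\cdot\,]$ the \emph{order-gap operator} of $X$.

Let $\g$ be the real Lie algebra generated by the modes. It is nilpotent of
\emph{step at most $s$} if all brackets with $s+1$ entries vanish, and it is then
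finite-dimensional. Whenever $\dim\g<\infty$, the order-gap operator describes
exactly what happens when $Y\in\g$ is moved past the flow of $X\in\g$:
\begin{equation}\label{eq:push}
 De^{tX}(x)\,Y(x)=\bigl(e^{-t\ad X}Y\bigr)(e^{tX}x).
\end{equation}
Indeed, both sides solve the variational equation along the trajectory of $x$.

\section{The Reordering Principle}\label{sec:principle}

The positive results all follow one plan.

\begin{quote}
\emph{Rearrange a word into a form whose global behaviour is known, and control the
order-gaps that the rearrangement leaves behind.}
\end{quote}

At step two the gaps can be made to cancel exactly. For two modes the next
statement is due to Margaliot and Liberzon \cite{ML}. We include a short proof for
any $m$ because it shows that our counterexamples of step three are minimal.

\begin{proposition}[Exact cancellation at step two]\label{prop:two}
If every mode is GAS and $\g$ has step at most two, the switched system is GUAS.
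\end{proposition}

\begin{proof}
By \eqref{eq:push}, $\partial g(x)/\partial t_j=Z_j(g(x))$, where
$Z_j=f_{i_j}-\sum_{r>j}t_r[f_{i_r},f_{i_j}]$. Fix a mode $i$. The fields $Z_j$ with
$i_j=i$ do not depend on the durations of the factors of mode $i$. If there are more
than $\dim\g+1$ such factors, choose a nonzero vector $(a_j)$ supported on them with
$\sum a_jZ_j=0$ and $\sum a_j=0$. Move the durations in this direction until one
vanishes. Neither the map $g$ nor $|g|$ changes.

We may thus assume that $g$ has at most $K=m(\dim\g+1)$ factors. One of them lasts at
least $|g|/K$. Let $\beta$ be a common $\mathcal{KL}$ bound for the modes and put
$\alpha=\beta(\cdot,0)$. Then
$|g(x)|\le\alpha^{K}\bigl(\beta(\alpha^{K}(|x|),|g|/K)\bigr)$, with powers denoting
iteration.
\end{proof}

For larger algebras we give up bounding the number of switches. We show instead
that the accumulated gap stays in a compact set.

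\section{Contraction, Containment, and Stability Guarantees}\label{sec:theory}

\subsection{Setting and Assumptions}\label{sec:setting}

Call a finite-dimensional real Lie algebra \emph{amenable} if its quotient by its
solvable radical is compact, that is, if its Levi factor is compact or zero. This
class contains the solvable algebras and is closed under subalgebras and quotients.

\begin{assumption}[Consolidation]\label{ass:Q}
The algebra $\g$ is finite-dimensional, $f_1$ is GAS, and $Df_1(0)$ is Hurwitz.
\end{assumption}

\begin{assumption}[Local criterion]\label{ass:local}
The algebra $\g$ is amenable and every $Df_i(0)$ is Hurwitz.
\end{assumption}

Besides basic Lie theory, we use three published results.

\begin{enumerate}
\item[(F1)] If finitely many Hurwitz matrices generate an amenable Lie algebra, they
have a common quadratic Lyapunov function. In particular, the switched linear system
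is exponentially stable, uniformly in the switching \cite{AL}.

\item[(F2)] Near a zero with Hurwitz Jacobian, a $C^\infty$ vector field is
$C^\infty$-conjugate to its Poincar\'e--Dulac normal form. This is a polynomial field
that commutes with the semisimple part of its linear part \cite{St,Chen}.

\item[(F3)] Let $\rad$ be the radical of $\g$. The ideal $\n=[\g,\rad]$ is nilpotent
and acts as zero in every irreducible finite-dimensional representation. The quotient
$\g/\n$ is the direct sum of an abelian algebra and a copy of $\g/\rad$
\cite[\S\S5--6]{Bou}.
\end{enumerate}

The map $X\mapsto-DX(0)$ is a representation of $\g$. Applying (F3) to a composition
series shows that adding an element of $\n$ to $X$ does not change the eigenvalues
of $DX(0)$.

\subsection{Polynomial Coordinates}

Let $\Pol$ be the space of real polynomials on $\R^n$. A polynomial vector field $X$
is \emph{locally finite} if every polynomial lies in a finite-dimensional
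$X$-invariant subspace of $\Pol$.

Suppose that $\Phi$ lists a basis of a finite-dimensional $X$-invariant space of
functions, so that $X\Phi=M\Phi$ for a matrix $M$. Then
\begin{equation}\label{eq:lin}
 \Phi(e^{tX}x)=e^{tM}\Phi(x).
\end{equation}
Applying this to a space that contains the coordinates shows that a locally finite
field is complete and that its flow consists of polynomial automorphisms.

For locally finite $h$ and $a\ge0$, let $\Pol_a(h)$ consist of the real polynomials
that are sums of complex generalised eigenfunctions of $h$ whose eigenvalues have
real part at least $-a$. These spaces increase with $a$, and their union is $\Pol$.

\begin{lemma}[Finite determination]\label{lem:jet}
Let $h$ be a smooth field with $h(0)=0$ and $Dh(0)$ Hurwitz, and let $a\ge0$. There is
an integer $k$ with the following property. Let $W$ be a finite-dimensional
$h$-invariant space of smooth functions on which the eigenvalues of $h$ have real part
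at least $-a$. If $\phi\in W$ is $O(|x|^k)$ at $0$, then $\phi$ vanishes on the basin
of attraction of $0$.

In particular, if $h$ is also locally finite, then $\dim\Pol_a(h)<\infty$.
\end{lemma}

\begin{proof}
There is $c>0$ such that $e^{th}x=O(e^{-ct})$ for every $x$ in the basin. Take $k>a/c$.
The elements of $W$ that are $O(|x|^k)$ form an $h$-invariant subspace, because
$h(0)=0$. For a basis $\Phi$ of this subspace, \eqref{eq:lin} gives
\[
 |\Phi(x)|\le\|e^{-tM}\|\,O(e^{-kct})\longrightarrow0 .
\]
For the last claim, a polynomial that vanishes near $0$ is zero. So $\Pol_a(h)$ injects
into the finite-dimensional space $J$ of smooth functions modulo $O(|x|^k)$.
\end{proof}

\begin{lemma}[Simultaneous polynomial form]\label{lem:poly}
Under Assumption~\ref{ass:Q} there is a diffeomorphism $\Psi$ from $\R^n$ onto an open
set $U\subseteq\R^n$, with $\Psi(0)=0$, that carries every element of $\g$ to the
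restriction of a polynomial field. It carries $f_1$ to a locally finite field.
\end{lemma}

\begin{proof}
Let $\psi$ conjugate $f_1$ to the normal form $h$ of (F2) on a forward-invariant
neighbourhood of $0$. Let $S$ be the linear field given by the semisimple part of
$Dh(0)$. The eigenspaces of $S$ span the complex polynomials. Each is
finite-dimensional, because $Dh(0)$ is Hurwitz. Since $h$ commutes with $S$, it
preserves these eigenspaces and is locally finite.

Put $\Psi(x)=e^{-th}\psi(e^{tf_1}x)$ for large $t$. This does not depend on $t$. It
defines an injective local diffeomorphism that carries $f_1$ to $h$. We use it to
regard $\g$ as an algebra of fields on $U=\Psi(\R^n)$. The set $U$ lies in the basin
of $h$.

Let $E_1\subset\Pol$ be finite-dimensional and $h$-invariant, and let it contain the
coordinates. The space $W=\operatorname{span}\{X\phi:X\in\g,\ \phi\in E_1\}$ is
finite-dimensional and contains the components of every $X\in\g$. It is
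$h$-invariant, since
\begin{equation}\label{eq:leib}
 h(X\phi)=[h,X]\phi+X(h\phi).
\end{equation}
Choose $a\ge0$ so that the eigenvalues of $h$ on $W$ have real part at least $-a$, and
take $k$ and $J$ from Lemma~\ref{lem:jet} and its proof. The map $\Pol\to J$ is onto
and commutes with $h$. It therefore maps $\Pol_a(h)$ onto the corresponding spectral
subspace of $J$, which contains the image of $W$.

So for each $\phi\in W$ there is $p\in\Pol_a(h)$ with $\phi-p=O(|x|^k)$.
Lemma~\ref{lem:jet}, applied to $W+\Pol_a(h)$, gives $\phi=p$ on $U$.
\end{proof}

From now on we work in these coordinates and identify each element of $\g$ with its
polynomial extension. The other modes need not be locally finite, and $U$ need not be
all of $\R^n$.

\subsection{When the Order-Gap Operator Contracts}\label{sec:contract}

Let $\lf$ be the linear span of the locally finite elements of $\g$. It contains
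$f_1$. The next result says that the order-gap operator contracts every direction
modulo $\lf$.

\begin{proposition}[Order-gap dichotomy]\label{prop:dich}
Under Assumption~\ref{ass:Q}:
\begin{enumerate}
\item[(i)] $\lf$ is a subalgebra, and every polynomial lies in a finite-dimensional
$\lf$-invariant subspace of $\Pol$.
\item[(ii)] If $h\in\lf$ and $Dh(0)$ is Hurwitz, then $\ad h$ induces a Hurwitz operator
on $\g/\lf$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i).} Let $X,Y\in\g$ be locally finite. By \eqref{eq:push}, $e^{-t\ad X}Y$ is the
image of $Y$ under a polynomial automorphism, so it is locally finite. Differentiating
at $t=0$ gives $[X,Y]\in\lf$. Hence $\lf$ is a subalgebra.

Choose a basis $X_1,\dots,X_d$ of $\lf$ consisting of locally finite fields. By the
Poincar\'e--Birkhoff--Witt theorem, the $\lf$-module generated by $\phi\in\Pol$ is
spanned by the polynomials $X_1^{k_1}\cdots X_d^{k_d}\phi$. Using local finiteness $d$
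times shows that it is finite-dimensional.

\emph{(ii).} By (i), $h$ is locally finite, so each $\Pol_a(h)$ is finite-dimensional.
After complexifying, let $X$ be a generalised eigenvector of $\ad h$ with eigenvalue
$\alpha$, and let $\phi$ be a generalised eigenfunction of $h$ with eigenvalue $\mu$.
Iterating \eqref{eq:leib} gives
\[
 (h-\alpha-\mu)^r(X\phi)=\sum_{j=0}^r\binom rj
 \bigl((\ad h-\alpha)^jX\bigr)\bigl((h-\mu)^{r-j}\phi\bigr),
\]
which vanishes for large $r$. Hence every field in the spectral subspace of $\ad h$ for
$\operatorname{Re}\alpha\ge0$ preserves each $\Pol_a(h)$, and so is locally finite.
That spectral subspace therefore lies in $\lf$.
\end{proof}

\subsection{Containment of the Accumulated Order-Gap}

Let $G$ be the simply connected Lie group whose algebra of right-invariant vector
fields is $\g$. Let $L$ be the connected subgroup generated by $\exp\lf$. A word $g$
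determines the element $\exp(t_kf_{i_k})\cdots\exp(t_1f_{i_1})$ of $G$, which we also
call $g$.

\begin{proposition}[Bounded reordering]\label{prop:reorder}
Under Assumptions~\ref{ass:Q} and~\ref{ass:local} there is a compact set
$\mathcal K\subset G$ such that every word lies in $L\mathcal K$.
\end{proposition}

\begin{proof}
\emph{Replacing the modes.}
By Proposition~\ref{prop:dich}, $\ad f_1$ is Hurwitz on $\g/\lf$. By (F3) and
amenability, its spectrum on $\g/\n$ is purely imaginary. The common quotient
$\g/(\lf+\n)$ must therefore be zero. Choose $h_i\in\lf$ with $h_i-f_i\in\n$. Each
$Dh_i(0)$ is Hurwitz, so each $\ad h_i$ is Hurwitz on $\g/\lf$.

Put $\n^1=\n$ and $\n^{j+1}=[\n,\n^j]$. These are ideals of $\g$, and $\n^{s+1}=0$ for
some $s$. Let
\[
 \pi_j:\lf+\n^j\longrightarrow V_j:=(\lf+\n^j)/(\lf+\n^{j+1})
\]
be the projection, and fix a linear right inverse $\iota_j:V_j\to\n^j$. The
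$\lf$-module $V_j$ is a subquotient of $\g/\lf$. So the operators $H_{i,j}$ induced on
it by $\ad h_i$ are Hurwitz and generate an amenable algebra. Thus (F1) applies to
$H_{1,j},\dots,H_{m,j}$.

\emph{The induction.}
Fix a word $g$ of duration $T$, with switching signal $\sigma:[0,T]\to\{1,\dots,m\}$.
For piecewise continuous $u:[0,T]\to\g$, let $\gamma_u$ be the integral curve of $u$ in
$G$ that starts at the identity. For $j=1,\dots,s+1$ we construct $u_j$ and $k_j\in G$
such that
\[
 g=\gamma_{u_j}(T)\,k_j,\qquad u_j(t)\in\lf+\n^j,\qquad u_j(t)-f_{\sigma(t)}\in\n .
\]
Moreover, $u_j(t)$ and $k_j$ will lie in compact sets that do not depend on the word.
Start with $u_1=f_\sigma$ and $k_1$ the identity.

Given $u_j$, solve in $V_j$ the terminal value problem
\begin{equation}\label{eq:eta}
 \dot\eta=-H_{\sigma(t),j}\,\eta-\pi_ju_j,\qquad\eta(T)=0 .
\end{equation}
In reversed time this is a uniformly exponentially stable switched system with bounded
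input. Hence $y=\iota_j\eta$ and $\dot y$ are bounded independently of $T$ and $\sigma$.
By \eqref{eq:push} and the formula for the derivative of $\exp$, the curve
$\exp(y(t))\gamma_{u_j}(t)$ is an integral curve of
\[
 u_{j+1}:=e^{-\ad y}u_j+\int_0^1e^{-r\ad y}\,\dot y\,dr .
\]
This is uniformly bounded and differs from $u_j$ by an element of $\n^j$. Since
$y,\dot y\in\n^j$ and $u_j-h_\sigma\in\n$,
\[
 u_{j+1}\equiv u_j+[h_\sigma,y]+\dot y\pmod{\n^{j+1}} .
\]
By \eqref{eq:eta}, $\pi_ju_{j+1}=0$, that is, $u_{j+1}\in\lf+\n^{j+1}$. Because $y(T)=0$,
we have $\gamma_{u_j}(T)=\gamma_{u_{j+1}}(T)\exp(y(0))$. We set $k_{j+1}=\exp(y(0))k_j$.

At the last stage $u_{s+1}$ takes values in $\lf$, so $\gamma_{u_{s+1}}(T)\in L$.
\end{proof}

\subsection{Stability Guarantees}

\begin{theorem}[Global Lie-algebraic criterion]\label{thm:main}
Suppose the modes have Hurwitz Jacobians at $0$ and generate a finite-dimensional
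amenable Lie algebra, and that at least one mode is GAS. Then there is $\kappa>0$, and
for each $R>0$ a constant $C_R$, such that
\begin{equation}\label{eq:main}
 |g(x)|\le C_R\,e^{-\kappa|g|}\,|x|\qquad\text{for all words $g$ and all }|x|<R .
\end{equation}
In particular, the switched system is GUAS.
\end{theorem}

\begin{proof}
Number the modes so that $f_1$ is GAS, and work in $U$. Every word is a real-analytic
local diffeomorphism from $U$ into $U$ that fixes $0$. Write $B_r$ for the open ball of
radius $r$ about $0$.

\emph{Local estimate.}
By (F1) the Jacobians have a common quadratic Lyapunov function. It gives
$\delta,C,\kappa>0$ with $\overline B_\delta\subset U$ and
\begin{equation}\label{eq:local}
 |g(x)|\le Ce^{-\kappa|g|}|x|\qquad(|x|\le\delta).
\end{equation}

\emph{Finitely many reference words.}
Put $D=\Psi(B_R)$ and $D'=\Psi(\overline B_{R+1})$. Choose a closed ball
$\mathcal Y\subset\g$ about $0$ so small that, for every $Y\in\mathcal Y$, the map $e^Y$
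is defined on $D$ and sends it into $D'$. Then $O=\exp\mathcal Y$ is a neighbourhood of
the identity in $G$.

Take an open neighbourhood $O_1$ of the identity with $O_1^{-1}O_1\subset O$, and cover
$\mathcal K$ by finitely many sets $c_iO_1$. Whenever $Lc_iO_1$ contains a word, select
one and call it $g_i$. Then $Lc_iO_1\subset Lg_iO$. By
Proposition~\ref{prop:reorder}, every word can be written in $G$ as
\begin{equation}\label{eq:fact}
 g=\ell\,g_i\exp Y,\qquad\ell\in L,\quad Y\in\mathcal Y .
\end{equation}

\emph{From the group to maps.}
The local action of $G$ generated by $\g$ fixes $0$. It therefore defines a local
homomorphism from $G$ to the group of germs of diffeomorphisms at $0$. Since $G$ is
simply connected, this extends to a homomorphism, which sends $\exp X$ to the germ of
$e^X$.

By Proposition~\ref{prop:dich}(i), the coordinates lie in a finite-dimensional
$\lf$-invariant space $E\subset\Pol$. By \eqref{eq:lin}, composition with the flow of any
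element of $\lf$ preserves $E$. So the germ of $\ell$ is that of a polynomial map $p$
with components in $E$. By \eqref{eq:fact}, the identity
\begin{equation}\label{eq:maps}
 g=p\circ g_i\circ e^Y
\end{equation}
holds near $0$. Both sides are analytic on the connected set $D$, so it holds on all of $D$.

\emph{From local to global decay.}
There are finitely many $g_i$, and $\mathcal Y$ is compact. Hence there is $\delta'>0$
such that $g_i(e^Y(B_\delta\cap D))\supset B_{\delta'}$ for all $i$ and $Y$. By
\eqref{eq:local} and \eqref{eq:maps}, $|p|\le C\delta e^{-\kappa|g|}$ on $B_{\delta'}$.
The supremum over $B_{\delta'}$ is a norm on the finite-dimensional space $E$. It
therefore controls the supremum over the compact set $\bigcup_ig_i(D')$. Using
\eqref{eq:maps} again, we obtain a constant $C'$, independent of $g$, with
\begin{equation}\label{eq:decay}
 |g(x)|\le C'e^{-\kappa|g|}\qquad(x\in D).
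\end{equation}

\emph{Return to the original coordinates.}
We must check that trajectories stay away from $\partial U$. By \eqref{eq:decay} there is
$T_0$ such that $g(D)\subset\overline B_\delta$ whenever $|g|\ge T_0$. The words with
$|g|\le T_0$ form a relatively compact subset of $G$. They are therefore covered by
finitely many sets $g_j'O$, with each $g_j'$ a word. For such a word, analytic
continuation gives $g=g_j'\circ e^Y$ on $D$, so $g(D)\subset g_j'(D')$.

Thus all the sets $g(D)$ lie in one compact subset of $U$. On that subset,
$|\Psi^{-1}(x)|$ is at most a constant times $|x|$. Now \eqref{eq:local} gives
\eqref{eq:main} near $0$, and \eqref{eq:decay} gives it on the rest of $B_R$. We may take
$C_R$ continuous and increasing in $R$, which yields a $\mathcal{KL}$ bound.
\end{proof}

\begin{corollary}[Nilpotency of arbitrary step]\label{cor:nil}
Suppose that $\g$ is nilpotent, every mode is GAS, and at least one mode has a Hurwitz
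Jacobian at $0$. Then \eqref{eq:main} holds and the switched system is GUAS.
\end{corollary}

\begin{proof}
Let $Df_1(0)$ be Hurwitz, so that Assumption~\ref{ass:Q} holds. On $\g/\lf$ the operator
$\ad f_1$ is both nilpotent and Hurwitz, so $\lf=\g$. Hence the coordinates lie in a
finite-dimensional $\g$-invariant space $E_0$ of polynomials that vanish at $0$.

Let $\Phi$ be a basis of $E_0$ and write $f_i\Phi=M_i\Phi$. Since $f_i$ is GAS,
\eqref{eq:lin} gives $e^{tM_i}\Phi(x)\to0$ for all $x\in U$. The vectors $\Phi(x)$ span
$\R^{\dim E_0}$, so $M_i$ is Hurwitz. Finally, $D\Phi(0)Df_i(0)=M_iD\Phi(0)$ and
$D\Phi(0)$ is injective. So $Df_i(0)$ is Hurwitz, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Counterexamples in Three Settings}\label{sec:counter}

By Corollary~\ref{cor:nil}, no mode of a nilpotent counterexample can have a Hurwitz
Jacobian. We use modes whose linear parts give no decay at all, and whose stability comes
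from a quadratic term.

\subsection{Lifted Modes}

For an $n\times n$ matrix $N$ and a quadratic form $q$ on $\R^n$, define
\begin{equation}\label{eq:field}
 f_{N,q}(z)=Nz-\frac{q(z)+4|z|^2\langle z,Nz\rangle}{2(1+|z|^4)}\,z .
\end{equation}
This field is rational, real-analytic and globally Lipschitz, and it depends linearly on
$(N,q)$. Its \emph{lift} $\hat f_{N,q}$ is the system
\[
 \dot\zeta=N\zeta,\qquad\dot w=q(\zeta)
\]
on the invariant open set
$\mathcal M=\{(\zeta,w)\in\R^n\times\R:\zeta\ne0\text{ or }w>0\}$.

\begin{lemma}[Projection]\label{lem:proj}
There is a smooth surjection $\Pi:\mathcal M\to\R^n$ that maps trajectories of
$\hat f_{N,q}$ to trajectories of $f_{N,q}$, for all $N$ and $q$. The point
$z=\Pi(\zeta,w)$ is a positive multiple of $\zeta$, and for $\zeta\ne0$,
\begin{equation}\label{eq:v}
 v:=w/|\zeta|^2=|z|^{-2}-|z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define $\lambda>0$ by $\lambda^2=2/\bigl(w+\sqrt{w^2+4|\zeta|^4}\bigr)$, and put
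$z=\Pi(\zeta,w)=\lambda\zeta$. Then $\lambda^2w+|z|^4=1$, which gives \eqref{eq:v}. Also
$\Pi(z,1-|z|^4)=z$, so $\Pi$ is onto.

Along a lifted trajectory, $\dot z=Nz-\mu z$ with $\mu=-\dot\lambda/\lambda$.
Differentiating $\lambda^2w+|z|^4=1$ gives
\[
 -2\mu(1-|z|^4)+q(z)+4|z|^2\langle z,Nz\rangle-4\mu|z|^4=0 .
\]
Solving for $\mu$ yields \eqref{eq:field}.
\end{proof}

Brackets of $\Pi$-related fields are $\Pi$-related. So any bracket that vanishes for the
lifts also vanishes for the modes. By \eqref{eq:v}, $z\to0$ exactly when $v\to+\infty$,
and $|z|\to\infty$ exactly when $v\to-\infty$.

\subsection{A Gramian Criterion}

\begin{lemma}[Stability from a positive Gramian]\label{lem:gramian}
Let $N$ be nilpotent. If $\Gamma(\zeta)=\int_0^Tq(e^{tN}\zeta)\,dt$ is positive definite
for some $T>0$, then $f_{N,q}$ is GAS.
\end{lemma}

\begin{proof}
Take a lifted trajectory with $\zeta\ne0$. On an interval of length $T$, $|\zeta|$ changes
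by a factor of at most $e^{T\|N\|}$. Split $[0,t]$ into such intervals and a final
remainder. This gives constants $a,b>0$, independent of the trajectory, with
\[
 w(t)\ge w(0)+a\int_0^t|\zeta|^2-b|\zeta(t)|^2 .
\]
The curve $\zeta$ is a polynomial of degree less than $n$. Rescaling to $[0,1]$ and using
equivalence of norms gives $a\int_0^t|\zeta|^2\ge a't(|\zeta(0)|^2+|\zeta(t)|^2)$ for some
$a'>0$. Therefore
\[
 v(t)\ge\bigl(v(0)+a't\bigr)\frac{|\zeta(0)|^2}{|\zeta(t)|^2}+a't-b .
\]
Hence $v(t)\to\infty$, which is global attractivity.

For stability, fix $V>0$ and put $t_1=(V+b)/a'$. If $v(0)\ge0$, then $v(t)\ge V$ for
$t\ge t_1$. For $t\le t_1$ we have $v(t)\ge v(0)e^{-2t_1\|N\|}-b$, which exceeds $V$ once
$v(0)$ is large.
\end{proof}

Switching can keep $\zeta$ in the region where $q$ is negative, even though no single mode
stays there.

\subsection{The Three Systems}

\begin{theorem}[Nilpotency does not imply stability]\label{thm:counter}
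There are families of rational, globally Lipschitz, GAS vector fields of the following kinds.
\begin{enumerate}
\item[(A)] Two modes on $\R^2$ that generate a nilpotent algebra of step three.
\item[(B)] Two modes on $\R^3$ that generate a nilpotent algebra of step at most five, with
every convex combination GAS.
\item[(C)] Three modes on $\R^3$ that generate a nilpotent algebra of step three, with every
convex combination GAS.
\end{enumerate}
In each case there is a periodic switching signal with solutions that start arbitrarily
close to $0$ and tend to infinity.
\end{theorem}

\begin{proof}
All modes have the form \eqref{eq:field}. In each case we check three things.

First, we verify the Gramian condition of Lemma~\ref{lem:gramian}. Second, we give the lifted
coordinates weights between $0$ and $s$ so that each lift lowers the weighted degree of
polynomials by at least one. A bracket with $s+1$ entries then annihilates every coordinate,
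so the step is at most $s$. Third, we give a periodic signal with a periodic solution
$\zeta(t)\ne0$ along which $w$ decreases over each period. Then $v\to-\infty$ whatever $w(0)$
is, and a large $w(0)$ places $z(0)$ near $0$.

\emph{(A).} Let $\zeta=(x,y)$ and
\[
 N_\pm\zeta=(0,\pm x),\qquad q=y^2-x^2 .
\]
With $\bar y=y(T/2)$ we have $\Gamma/T=\bar y^2+(T^2/12-1)x^2$, which is positive definite
for $T=4$. Give $x,y,w$ the weights $0,1,3$.

Start at $\zeta=(1,-1)$ and alternate the modes $+$ and $-$, each for time $2$. Then $y$ moves
back and forth across $[-1,1]$. Each crossing changes $w$ by $\int_{-1}^1(y^2-1)\,dy=-4/3$.

\emph{(B).} Let $\zeta=(x,y,p)$ and
\[
 N_c\zeta=(0,cx,y),\qquad q=x^2+p^2-4y^2 .
\]
The modes are $c=\pm1$, and their convex combinations are $c\in[-1,1]$. For constant $c$,
$p(t)$ is a polynomial of degree at most two with $\dot p=y$. By scaling, for large $T$ every
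such polynomial satisfies $\int_0^T\dot p^2\le\frac1{10}\int_0^Tp^2$. Then
$\Gamma\ge\int_0^T(x^2+\frac12p^2+y^2)$, so $\Gamma$ is positive definite. Give $x,y,p,w$ the
weights $0,1,2,5$.

Start at $(1,-1,0)$ and use the signal from (A). Then $p=(y^2-1)/2$ on the first leg and
$p=(1-y^2)/2$ on the second. So $\zeta$ is periodic and $|p|\le1/2$. The mean of $y^2$ is $1/3$,
so the mean of $q$ is at most $1+\frac14-\frac43<0$.

\emph{(C).} Let $\zeta=(x,y)$ with $y\in\R^2$. For $c\in\R^2$ put
\[
 N_c\zeta=(0,xc),\qquad q_c=x^2+|y|^2-5x\det(y,c).
\]
The modes are $c=(1,0)$, $(-1,1)$ and $(0,-1)$. The field is affine in $c$, so convex
combinations have the same form. For constant $c$, $\det(y,c)$ is constant in time. With
$\bar y=y(T/2)$,
\begin{align*}
 \Gamma/T&=x^2+|\bar y|^2+\tfrac{T^2}{12}|c|^2x^2-5x\det(\bar y,c)\\
 &\ge x^2+\tfrac12|\bar y|^2+\bigl(\tfrac{T^2}{12}-\tfrac{25}{2}\bigr)|c|^2x^2 .
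\end{align*}
This is positive definite for $T=13$. Give $x,y_1,y_2,w$ the weights $0,1,1,3$.

Start at $x=1$, $y=0$, and run the three modes in the listed order, each for time $1$. Then $y$
goes once around the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Along it,
$\int(1+|y|^2)=13/3$ and $\int\det(y,c)=1$. So $w$ changes by $-2/3$ per period.

In (A) and (C) the step is exactly three, by Proposition~\ref{prop:two}.
\end{proof}

\begin{remark}[The planar pair]
Written out, the modes in (A) are
\[
 f_\pm(z)=\begin{pmatrix}0\\ \pm z_1\end{pmatrix}
 -\frac{z_2^2-z_1^2\pm4z_1z_2|z|^2}{2(1+|z|^4)}\begin{pmatrix}z_1\\ z_2\end{pmatrix}.
\]
There is no example on $\R$, where $z^2$ is a common Lyapunov function for any finite family of
GAS modes.
\end{remark}

\section{Related Work}\label{sec:related}

\textbf{Order-gaps.}
From Guha \cite{Guha} we take the terms order-gap and consolidation. Like him, we choose a contracting operator and analyse
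other operations through their commutators with it. Equation~\eqref{eq:eta} resembles
his containment lemma in applying contraction with bounded forcing, here to the accumulated gap
instead of the state. Lemma~\ref{lem:gramian} parallels his use of a Gramian when first-moment
information vanishes, although the two Gramians differ. His paper does not consider switched
stability, and none of its theorems is used here.

\textbf{Linear criteria.}
Gurvits \cite{Gur} introduced nilpotency in this context, together with the idea of rewriting a
word with boundedly many switches. The solvable and amenable criteria, and their local nonlinear
versions, are in \cite{LHM,AL}. Agrachev and Liberzon also show that their class is essentially
the largest for which a criterion on the algebra alone can hold.

\textbf{Nonlinear criteria.}
The closest results are those of Mancilla-Aguilar \cite{MA}, Margaliot and Liberzon \cite{ML}, and
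Sharon and Margaliot \cite{SM}; see \cite{Hist} for a survey. For two modes of step three,
\cite{SM} shows that every reachable point can be reached by a piecewise constant convex
combination with at most four switches. Example (A) shows that stability of the modes alone is
not enough in that setting. Examples (B) and (C) show that stability of all convex combinations
is not enough at step five, or with three modes. Angeli and Liberzon \cite{AnL} showed that
triangular structure does not imply global stability. Zagabe and Mauroy \cite{ZM} approach
Liberzon's problem through Koopman operators, and obtain stability on an invariant polydisc under
conditions on Taylor coefficients. Theorem~\ref{thm:main} needs no such conditions, but it
constrains the algebra of the fields and not only that of their Jacobians.

\textbf{Borrowed techniques.}
Extending a conjugacy over a basin, and determining eigenfunctions by finite jets, are standard
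in normal form and Koopman theory \cite{St,KR}. Proposition~\ref{prop:dich}(i) is an elementary
form of a known principle about algebraically generated groups \cite{KZ}. The lifted systems in
(B) and (C) are built on Fuller's problem and Brockett's nonholonomic integrator.

\section{Discussion}\label{sec:discussion}

\textbf{What is settled.}
For GAS modes, nilpotency by itself guarantees GUAS exactly up to step two. One Hurwitz Jacobian
makes it sufficient at every step. With all Jacobians Hurwitz, the full linear criterion of
\cite{AL} holds globally for finite-dimensional algebras of smooth fields.

\textbf{Limitations.}
A solvable algebra generated by finitely many fields may be infinite-dimensional, and
Theorem~\ref{thm:main} does not cover that case. We do not decide whether stability of all convex
combinations suffices for two modes of step four. The constants $C_R$ come from compactness and are
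not explicit. The account of earlier work is from memory and may omit recent contributions.

\section{Conclusion}

An exponentially attracting mode supplies coordinates in which a finite-dimensional algebra of
modes is polynomial. Under the linear criterion, every word then reorders into a polynomial map of
bounded degree and an order-gap confined to a compact set, so local decay becomes global. Without
such a mode, nilpotency of step three already allows two stable planar systems to diverge under
periodic switching.

\begin{thebibliography}{99}
\bibitem{AL} A.~A. Agrachev and D.~Liberzon. Lie-algebraic stability criteria for switched
systems. \emph{SIAM J. Control Optim.} 40 (2001).
\bibitem{AnL} D.~Angeli and D.~Liberzon. A note on uniform global asymptotic stability of
nonlinear switched systems in triangular form. \emph{Proc. MTNS}, 2000.
\bibitem{Bou} N.~Bourbaki. \emph{Lie Groups and Lie Algebras}, Chapter~I. Springer, 1989.
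\bibitem{Chen} K.-T. Chen. Equivalence and decomposition of vector fields about an elementary
critical point. \emph{Amer. J. Math.} 85 (1963).
\bibitem{Guha} D.~Guha. Consolidation-Expansion Operator Mechanics: a unified framework for
adaptive learning. arXiv preprint, May 2026.
\bibitem{Gur} L.~Gurvits. Stability of discrete linear inclusion. \emph{Linear Algebra Appl.}
231 (1995).
\bibitem{KZ} H.~Kraft and M.~Zaidenberg. Algebraically generated groups and their Lie algebras.
\emph{J. London Math. Soc.} 109 (2024).
\bibitem{KR} M.~D. Kvalheim and S.~Revzen. Existence and uniqueness of global Koopman
eigenfunctions for stable fixed points and periodic orbits. \emph{Physica D} 425 (2021).
\bibitem{Lib} D.~Liberzon. Lie algebras and stability of switched nonlinear systems. In
V.~Blondel and A.~Megretski (eds.), \emph{Unsolved Problems in Mathematical Systems and Control
Theory}, Princeton University Press, 2004, 203--207.
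\bibitem{Hist} D.~Liberzon. Commutation relations and stability of switched systems: a personal
history. arXiv preprint, 2023.
\bibitem{LHM} D.~Liberzon, J.~P. Hespanha and A.~S. Morse. Stability of switched systems: a
Lie-algebraic condition. \emph{Systems Control Lett.} 37 (1999).
\bibitem{MA} J.~L. Mancilla-Aguilar. A condition for the stability of switched nonlinear systems.
\emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{ML} M.~Margaliot and D.~Liberzon. Lie-algebraic stability conditions for nonlinear
switched systems and differential inclusions. \emph{Systems Control Lett.} 55 (2006).
\bibitem{SM} Y.~Sharon and M.~Margaliot. Third-order nilpotency, nice reachability and asymptotic
stability. \emph{J. Differential Equations} 233 (2007).
\bibitem{St} S.~Sternberg. Local contractions and a theorem of Poincar\'e. \emph{Amer. J. Math.}
79 (1957).
\bibitem{ZM} C.~M. Zagabe and A.~Mauroy. Uniform global stability of switched nonlinear systems in
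the Koopman operator framework. arXiv preprint, 2023.
\end{thebibliography}

\end{document}
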